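\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{battle}{Battle}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Battle of Infinity, Day by Day: A Short Proof of
Toyoizumi's Stability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Finite batches of customers can make an infinite server queue explode.
Toyoizumi showed that a queue with stationary batch arrivals of finite rate is
stable if the longest sojourn time in a batch has finite mean, and that the
condition is also necessary when independent, identically distributed
(i.i.d.)\ batches arrive as a Poisson process. We prove both directions by one
elementary argument, which applies the Borel--Cantelli lemmas to days instead
of batches. It needs no Little's formula, ergodic theorem or generating
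function. His moment criterion and his formula for the stationary distribution
under Poisson input follow in a few lines. With one more step, necessity
extends to any stationary arrival process, provided that the batches are
i.i.d.\ and independent of the arrival times.

\medskip
[Popular Summary]

Imagine a hospital that has always been open and never runs out of beds. Can
it hold infinitely many patients today? Each day admits only finitely many, so
this happens exactly when infinitely many past days still have a patient in
the ward. When independent clusters arrive at random at a steady rate, the
chance that a given day still has a patient is controlled, from above and from
below, by the chance that a cluster contains a long enough stay. Adding these
chances over all past days answers the question.
\end{abstract}

\maketitle

\section{Introduction}
A cluster of infections sends many patients to a hospital at once, and a few
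of them may stay for a very long time. Toyoizumi \cite{Toyoizumi} modelled
this by an infinite server queue with batch arrivals, and found that stability
is governed by $W$, the longest stay in a batch. The condition $E[W]<\infty$
is sufficient for stationary input of finite rate, and necessary for Poisson
batch input. The stays within a batch may be dependent in any way.

His proof treats the two settings with different tools. For stationary input,
it passes to an auxiliary queue of super-customers and invokes Little's
formula. For Poisson input, it computes the transient generating function,
lets time tend to infinity, and examines the limit near $z=1$. The other
approaches known to us, recalled in the appendices, use the ergodic theorem or
the theory of Poisson point processes in the plane.

We replace these tools by two bounds on a single probability: the probability
that someone who arrived on a given day is still present. The age of the
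$k$-th most recent batch is random, and may depend on the stays in that batch,
whereas the age of a day is deterministic. This is why a union bound suffices.
Moreover, under Poisson input different days are independent, which gives the
converse.

Theorems \ref{thm:stable}--\ref{thm:poisson} below are the three theorems of
\cite{Toyoizumi}, with the same numbering and at full strength. No result of
that paper is used. Theorem \ref{thm:general} is a supplement on which nothing
else depends.

\section{Power law batches and stays}
The examples in \cite{Toyoizumi} use the discrete fractional power law of
order $p>0$. This is the distribution on $\{1,2,\dots\}$ with tail
\begin{equation}\label{eq:power}
P(X>k)=\prod_{i=1}^{k}\frac{i}{p+i}\sim\Gamma(p+1)\,k^{-p}.
\end{equation}
Its $r$-th moment is finite exactly when $r<p$. We need it only in Section
\ref{sec:battles}.

\section{Infinite server queue and its stability, day by day}\label{sec:model}
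Batches arrive at times $\dots<T_{-1}<T_0\le0<T_1<\cdots$. Batch $n$ consists
of $X_n<\infty$ customers with sojourn times $S_{n,1},\dots,S_{n,X_n}$. We
write $W_n=\max_i S_{n,i}$, with $W_n=0$ for an empty batch. The number of
customers present at time $0$ is
\begin{equation*}
L=\sum_{n\le0}\sum_{i=1}^{X_n}1_{\{S_{n,i}>-T_n\}},
\end{equation*}
and the queue is called \emph{stable} if $P(L<\infty)=1$.

Throughout, the input (arrival times together with batches) is stationary in
time, with batch arrival rate $0<\lambda<\infty$. No independence or
ergodicity is assumed unless stated. A queue started empty holds, after time
$t$, a number of customers distributed as the part of $L$ that arrived in
$(-t,0]$. This part increases to $L$, so $L$ is also the weak limit of the
transient queue length.

For $j=0,1,\dots$, call $I_j=(-j-1,-j]$ \emph{day} $j$. The law of the typical
batch $(X;S_1,\dots,S_X)$ is defined in the usual way \cite{BB}: the
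probability of a property is the expected number of batches per day having
that property, divided by $\lambda$. For $W=\max_{i\le X}S_i$, this definition
reads
\begin{equation}\label{eq:typical}
E\bigl[\#\{n:T_n\in I_j,\ W_n>s\}\bigr]=\lambda P(W>s).
\end{equation}
Thus $E[W]$ is the mean that enters Little's formula in \cite{Toyoizumi}. If
the batches are i.i.d.\ and independent of the arrival times, the typical
batch has their common law. If, in addition, the arrival times form a Poisson
process, we speak of \emph{Poisson batch input}. Different days then receive
independent inputs, each a Poisson number of i.i.d.\ batches at independent
uniform times.

Let $Y_j$ count the customers who arrived on day $j$ and are present at time
$0$. The criterion comes from the bounds
\begin{align}
P(Y_j>0)&\le\lambda\,P(W>j),\label{eq:upper}\\
P(Y_j>0)&\ge(1-e^{-\lambda})\,P(W>j+1),\label{eq:lower}
\end{align}
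of which the first always holds (Appendix \ref{app:stable}) and the second
holds for Poisson batch input (Appendix \ref{app:poisson}). Both right-hand
sides are summable exactly when $E[W]<\infty$, because
\begin{equation}\label{eq:tail}
\sum_{j\ge0}P(W>j)=E\bigl[\lceil W\rceil\bigr].
\end{equation}

\section{Battles against power law demand}\label{sec:battles}
Take Poisson batch input. Let $X$ have the law \eqref{eq:power} of order $p$,
and let the sojourn times be i.i.d., independent of $X$, with the law of order
$q$. The two cases below cover every pair $(p,q)$. The first, and the instance
$(1/2,2)$ of the second, appear in \cite{Toyoizumi}.

\begin{battle}[$q>1$ and $pq>1$; the servers win]
Choose $r$ with $\max(1,1/p)<r<q$. Both $E[S_1^r]$ and $E[X^{1/r}]$ are
finite, so Theorem \ref{thm:balance} gives stability.
\end{battle}

\begin{battle}[$q\le1$ or $pq\le1$; the demand wins]
If $q\le1$, then $E[W]\ge E[S_1]=\infty$. If $pq\le1$, put $u_k=P(S_1>k)$.
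Since $(1-u_k)^n\le e^{-1}$ for $n>1/u_k$,
\begin{equation*}
P(W>k)\ge(1-e^{-1})\,P(X>1/u_k).
\end{equation*}
By \eqref{eq:power}, the right-hand side is asymptotic to a positive multiple
of $k^{-pq}$, so again $E[W]=\infty$. In both cases, Theorem
\ref{thm:poisson} gives $P(L=\infty)=1$.
\end{battle}

\appendix

\section{The stability criterion}\label{app:stable}
For single arrivals, stability under a finite mean sojourn time is classical.
It follows from Little's formula \cite{BB} or, for ergodic input, from
Birkhoff's theorem (see \cite[Sec.~4]{Moyal}). Toyoizumi \cite{Toyoizumi}
reduces batches to that case, and we take from him the use of $W$ and of the
Borel--Cantelli lemma. Grouping random points into unit cells is familiar from
coverage problems, where Athreya, Roy and Sarkar \cite{ARS,Roy} compare a
Boolean model with upper and lower lattice models. Here we apply it to the
time axis.

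Almost surely, each day brings finitely many batches, each of finite size.
Hence $L=\sum_{j\ge0}Y_j$ is a sum of finite non-negative integers, and
\begin{equation}\label{eq:io}
L=\infty\iff Y_j>0\text{ for infinitely many }j.
\end{equation}
If $Y_j>0$, then some batch of day $j$ has $W_n>j$. The probability of this is
at most the expected number of such batches, which is $\lambda P(W>j)$ by the
definition \eqref{eq:typical}. This proves \eqref{eq:upper}. If $E[W]<\infty$,
these probabilities are summable by \eqref{eq:tail}, so the first
Borel--Cantelli lemma and \eqref{eq:io} give $L<\infty$ almost surely. We have
proved:

\begin{theorem}\label{thm:stable}
A $G^X/G/\infty$ queue with stationary input, finite batch arrival rate and
$E[W]<\infty$ is stable.
\end{theorem}

\section{The balance of batch size and sojourn time}\label{app:balance}
In \cite{Toyoizumi}, the next bound is obtained by partitioning the sample
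space according to which customer stays longest, and then applying the
inequalities of H\"older and Jensen. The textbook device of bounding a maximum
by a sum of powers \cite[Sec.~2.2]{VW} gives the same constant.

\begin{lemma}\label{lem:max}
Suppose that, given $X$, each of the possibly dependent times $S_1,\dots,S_X$
has the law of a fixed random variable $S$. Then, for $1\le r<\infty$,
\begin{equation*}
E[W]\le E[S^r]^{1/r}\,E[X^{1/r}].
\end{equation*}
\end{lemma}

\begin{proof}
Since $W^r\le\sum_{i\le X}S_i^r$, Jensen's inequality gives
$E[W\mid X]\le(X\,E[S^r])^{1/r}$. Take expectations.
\end{proof}

\begin{theorem}\label{thm:balance}
A $G^X/G/\infty$ queue with stationary input of finite rate, whose typical
batch is as in Lemma \ref{lem:max}, is stable whenever $E[S^r]$ and
$E[X^{1/r}]$ are finite for some $1\le r<\infty$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:max} with Theorem \ref{thm:stable}.
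\end{proof}

\section{Poisson batch input and the converse}\label{app:poisson}
Cong \cite{Cong} studied stability under Poisson batch input through the limit
of the transient generating function. Toyoizumi follows this route, as do
Mehra and Taylor \cite{MT} for networks. Alternatively, the marking theorem
represents the input as a Poisson process in the plane, whose points in a
wedge can be counted; see \cite{Popov} for single arrivals, and \cite{DP} for
a related decomposition with batches.

Our proof of the criterion uses only that days are independent and that a day
receives a batch with positive probability. The following lemma is the
classical conditioning computation \cite{BR}, and serves only to identify the
law of $L$ afterwards. Write $M(s)=\sum_{i\le X}1_{\{S_i>s\}}$.

\begin{lemma}\label{lem:day}
For Poisson batch input and $|z|\le1$,
\begin{equation*}
E[z^{Y_j}]=\exp\Bigl[-\lambda\int_j^{j+1}\bigl(1-E[z^{M(s)}]\bigr)\,ds\Bigr].
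\end{equation*}
\end{lemma}

\begin{proof}
A batch of day $j$ has a uniform age in $[j,j+1)$, so its contribution to
$Y_j$ has generating function $g=\int_j^{j+1}E[z^{M(s)}]\,ds$. Hence
$E[z^{Y_j}]=\sum_{n\ge0}e^{-\lambda}\lambda^ng^n/n!=e^{-\lambda(1-g)}$.
\end{proof}

\begin{theorem}\label{thm:poisson}
Consider Poisson batch input, with arbitrary dependence within a batch. The
queue is stable if and only if $E[W]<\infty$, and otherwise $P(L=\infty)=1$.
When it is stable,
\begin{equation}\label{eq:pgf}
E[z^L]=\exp\Bigl[-\lambda\int_0^\infty\bigl(1-E[z^{M(s)}]\bigr)\,ds\Bigr]
\end{equation}
for $|z|\le1$. If the sojourn times are i.i.d.\ copies of $S$, independent of
$X$, and $\phi(z)=E[z^X]$, then
\begin{equation}\label{eq:binomial}
E[z^{M(s)}]=\phi\bigl(zP(S>s)+P(S\le s)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:stable}. With probability
$(1-e^{-\lambda})P(W>j+1)$, day $j$ receives a batch and its first batch has
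$W_n>j+1$. On that event $Y_j>0$, which proves \eqref{eq:lower}. If
$E[W]=\infty$, these probabilities have infinite sum by \eqref{eq:tail}. The
$Y_j$ are independent, so the second Borel--Cantelli lemma and \eqref{eq:io}
give $L=\infty$ almost surely. This completes the proof of the criterion.

For \eqref{eq:pgf}, multiply the identities of Lemma \ref{lem:day} over $j<m$
and let $m\to\infty$. On the left, $Y_0+\dots+Y_{m-1}$ almost surely equals
$L$ for all large $m$, and bounded convergence applies. On the right, the
integral converges absolutely, since $|1-E[z^{M(s)}]|\le2P(W>s)$. Finally,
\eqref{eq:binomial} holds because, given $X$, the count $M(s)$ is binomial
with parameters $X$ and $P(S>s)$.
\end{proof}

\begin{remark}
The idea of using the second Borel--Cantelli lemma is mentioned in
\cite[Remark~1]{Toyoizumi}, on the ground that the batch events
$B_{-k}=\{W_{-k}>-T_{-k}\}$ are independent under Poisson input. In general
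they are not. If $W\equiv1$, then $B_{-1}\subset B_0$, and both events have
probability strictly between $0$ and $1$. They are independent given the
arrival times, but one must then prove that a random series diverges. Counting
days removes that step.
\end{remark}

Necessity has also been studied beyond Poisson arrivals. Kaplan \cite{Kaplan}
treats single renewal arrivals, and Yajima, Phung-Duc and Masuyama \cite{YPM}
treat batch Markovian arrivals with exponential stays. As we recall it,
Yajima's thesis \cite{Yajima} contains the criterion $E[W]<\infty$ for renewal
arrivals and i.i.d.\ stays; we have not compared its proof with ours. There is
also an analogous coverage result for stationary Boolean models
\cite[Ch.~7]{MR}. Counting days handles stationary arrival times at the cost
of one truncation, which we borrow from the usual proof of Jeulin's lemma
\cite{Jeulin}.

\begin{theorem}\label{thm:general}
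Let the arrival times be stationary with finite rate, as in Section
\ref{sec:model}, and let the batches be i.i.d.\ and independent of them. Then
$P(L<\infty)$ equals $1$ if $E[W]<\infty$, and $0$ otherwise.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:stable}, we may assume $E[W]=\infty$. Use days of length
$h>0$, and let $D_j$ be the event that day $j$ receives a batch. By
stationarity, $P(D_j)=1-\varepsilon$ with $\varepsilon=P(T_0\le-h)$. Put
$a_j=P(W>(j+1)h)$, so that $\sum_ja_j=\infty$, and let $Z=\sum_ja_j1_{D_j}$.

Given the arrival times, the events $\{Y_j>0\}$ are independent and, as for
\eqref{eq:lower}, have probabilities at least $a_j1_{D_j}$. Hence $L=\infty$
almost surely on $\{Z=\infty\}$. For every $c>0$,
\begin{equation*}
c\ge E[Z1_{\{Z\le c\}}]\ge\sum_ja_j\bigl(P(Z\le c)-\varepsilon\bigr)^+,
\end{equation*}
which forces $P(Z\le c)\le\varepsilon$. Therefore
$P(L<\infty)\le P(Z<\infty)\le P(T_0\le-h)$. Let $h\to\infty$.
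\end{proof}

\begin{thebibliography}{99}

\bibitem{Toyoizumi}
H.~Toyoizumi, \emph{The battle of infinity: Explosive demand surge vs gigantic
service providers}, arXiv:2008.13360 (2020).

\bibitem{BB}
F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed.
(Springer, 2003).

\bibitem{Moyal}
P.~Moyal, \emph{Stability of a processor sharing queue with varying
throughput}, arXiv:0803.2459 (2008).

\bibitem{ARS}
S.~Athreya, R.~Roy, and A.~Sarkar, \emph{On the coverage of space by random
sets}, Adv. Appl. Probab. \textbf{36}, 1 (2004).

\bibitem{Roy}
R.~Roy, \emph{Coverage of space in Boolean models}, arXiv:math/0608238 (2006).

\bibitem{VW}
A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical
Processes} (Springer, 1996).

\bibitem{Cong}
T.~D. Cong, J. Appl. Probab. \textbf{31}, 280 (1994).

\bibitem{MT}
S.~Mehra and P.~G. Taylor, \emph{Open networks of infinite server queues with
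non-homogeneous multivariate batch Poisson arrivals}, arXiv:2303.16120 (2023).

\bibitem{Popov}
S.~Popov, \emph{On transience of $M/G/\infty$ queues}, arXiv:2406.03517
(2024).

\bibitem{DP}
A.~Daw and J.~Pender, \emph{On the distributions of infinite server queues
with batch arrivals}, Queueing Syst. \textbf{91}, 367 (2019).

\bibitem{BR}
M.~Brown and S.~M. Ross, \emph{Some results for infinite server Poisson
queues}, J. Appl. Probab. \textbf{6}, 604 (1969).

\bibitem{Kaplan}
N.~Kaplan, \emph{Limit theorems for a $GI/G/\infty$ queue}, Ann. Probab.
\textbf{3}, 780 (1975).

\bibitem{YPM}
M.~Yajima, T.~Phung-Duc, and H.~Masuyama, \emph{The stability condition of
BMAP/M/$\infty$ queues}, arXiv:1612.06545 (2016).

\bibitem{Yajima}
M.~Yajima, \emph{Studies on Batch Arrival Infinite-Server Queues and Related
Models}, doctoral thesis, Tokyo Institute of Technology (2020).

\bibitem{MR}
R.~Meester and R.~Roy, \emph{Continuum Percolation} (Cambridge University
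Press, 1996).

\bibitem{Jeulin}
T.~Jeulin, \emph{Semi-martingales et grossissement d'une filtration}, Lecture
Notes in Mathematics, Vol.~833 (Springer, 1980).

\end{thebibliography}

\end{document}
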